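# Sharp Rates for Subsample AIC-based Model Averaging with Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed AIC averaging can be applied to massive data by fitting every candidate model on a subsample of size $r$. Yu, Wang and Ai (2024) bounded the squared distance to the full-data average by $q_{(L)}/r$ times a factor that grows with the number of candidates, where $q_{(L)}$ is the largest model dimension. We determine the worst-case order for the same estimator. It depends on an index $\tau$ that compares the subsampling variance with the Fisher information. Suppose that the best model has dimension $q_B$ and is contained in $m_c$ candidates. Apart from explicit remainder terms, the order is $\min\{q_{(L)},q_B+\log m_c\}/r$ when $\tau\le1$ and $(q_B+\log m_c)/r$ when $\tau>1$. For correctly specified logistic regression with a nonvanishing signal, their sampling strategy has $\tau<1$. It then attains $q_{(L)}/r$ with no logarithmic factor, which AIC selection cannot do. The classical full-data smoothed AIC estimator lies on the boundary $\tau=1$ and is also covered.

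*Keywords:* Exponential Weights, Leave-one-out, Nonuniform Subsampling, Phase Transition, Smoothed AIC

## 1 Introduction

When a dataset is too large to be fitted repeatedly, a weighted random subsample can be fitted in its place. For a single model, the choice of sampling probabilities has been studied at length (Fithian and Hastie, 2014; Wang et al., 2018; Ai et al., 2021). Yu, Wang and Ai (2024), abbreviated below as YWA, brought this approach to the smoothed AIC (S-AIC) average of Buckland et al. (1997). They constructed a subsample AIC and a sampling strategy called MASS. Their Theorem 4 compares the subsample average $\tilde\beta$ with the full-data average $\hat\beta$:

$$
\|\tilde\beta-\hat\beta\|^2=O_P\left(\frac{q_{(L)}\min\{m_c,\ \log(q)\log^\kappa(n)\}}{r}\right). \tag{1}
$$

Here $n$ is the full sample size, $q$ is the number of covariates, and $\kappa$ is a tail constant. We know of no later improvement of (1).

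The general theory suggests that some price for the number $m$ of candidates must remain. Oracle inequalities for exponential weights contain a term $\log m$ (Leung and Barron, 2006; Høgsgaard et al., 2026). That term is unavoidable in the minimax sense when candidates may be arbitrarily close (Rigollet, 2012). For S-AIC itself, Wang, Zhang, Wan and Zou (2019) derived the limit law with a fixed list of models. The high-dimensional bounds of Yu, Li and Zhang (2026) concern Lasso fits and different weights.

A Gaussian calculation shows why overfitted candidates may nevertheless cost nothing. Let $Z\sim N(0,I)$, let $\Pi_k$ be orthogonal projections of ranks $q_k$, and put $\bar Z=\sum_kw_k\Pi_kZ$ with $w_k\propto\exp(\|\Pi_kZ\|^2/2-q_k)$. Differentiating as in Leung and Barron (2006) gives $\operatorname{div}\bar Z=\sum_kw_kq_k+Z^{\mathrm T}\bar Z-\|\bar Z\|^2$. The identity of Stein (1981) then yields

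$$
E\|\bar Z\|^2=E\sum_kw_kq_k . \tag{2}
$$

The right side is at most $\max_kq_k$, whatever the number of models. Individual fits may have much larger errors, but those errors cancel in the average. Bounds that pass through the individual fits, as (1) does, cannot detect this cancellation.

Three obstacles separate (2) from a result for subsampling. First, the weights exponentiate the likelihood, so even a bounded error in a quadratic approximation can change them substantially. Second, nonuniform sampling breaks the equality of score variance and information on which (2) rests. Third, the subsample penalty is a data-dependent trace that must be controlled over all candidates.

We overcome these obstacles with a leave-one-out inequality for the actual maximized likelihoods. Let $\tau$ be the largest ratio of subsampling score variance to information, defined in (6). Apart from remainder terms, the worst-case order of $r\|\tilde\beta-\hat\beta\|^2$ is

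$$
\begin{cases}
\min\{q_{(L)},\ q_B+\log m_c\}, & \tau\le1,\\
q_B+\log m_c, & \tau>1.
\end{cases} \tag{3}
$$

Theorem 2 gives the upper bounds and Theorem 3 the matching lower bounds. In both regimes the product $m_cq_{(L)}$ in (1) becomes at most the sum $q_B+\log m_c$. In the first regime even the logarithm can be removed. Theorem 1 places logistic MASS in that regime and uniform subsampling on its boundary. Theorem 4 treats signals too weak for underfitted models to be detected.

Section 2 fixes the setting. Section 3 studies the index $\tau$, and Section 4 presents the rates. All proofs are in the Supplementary Material that follows the references.

## 2 Preliminaries

### 2.1 Model Setup and Notations

The data $(x_i,y_i)$, $i=1,\ldots,n$, are independent copies of $(x,y)\in\mathbb R^q\times\mathbb R$, whose law may change with $n$. The working density is $h(y)\exp\{yx^{\mathrm T}\beta-\psi(x^{\mathrm T}\beta)\}$. All linear predictors considered lie in an open interval on which $\psi$ is smooth and convex.

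The candidates $\mathcal M_1,\ldots,\mathcal M_m$ are nonrandom, nonempty subsets of $\{1,\ldots,q\}$, and each covariate occurs in at least one of them. Model $\mathcal M_k$ has size $q_k$, coordinate subspace $E_k\subset\mathbb R^q$, selection matrix $P_k\in\mathbb R^{q_k\times q}$, and parameter set $\Theta_k=\{\beta\in E_k:\|\beta\|\le C_0\}$. Put $q_{(L)}=\max_kq_k$. For a matrix $Q$, write $Q_{[k]}=P_kQP_k^{\mathrm T}$, and let $\|Q\|$ be the spectral norm.

Let $\mathrm{KL}_k$ be the smallest Kullback–Leibler divergence from the true law over $\Theta_k$. The best model $\mathcal M_B$ is the smallest candidate minimizing $\mathrm{KL}_k$. It is assumed unique, and its minimizing parameter is $\beta^\circ$. The set $\mathcal U^c$ indexes the $m_c$ candidates containing $\mathcal M_B$, and $\mathcal U$ indexes the remaining, underfitted ones. Define

$$
\theta=x^{\mathrm T}\beta^\circ,\qquad \varepsilon=y-\dot\psi(\theta),\qquad A=E\{\ddot\psi(\theta)xx^{\mathrm T}\},\qquad \|v\|_A^2=v^{\mathrm T}Av .
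$$

Misspecification is allowed unless stated otherwise. The letters $c$ and $C$ denote positive constants that do not depend on the sample sizes or dimensions and may change between occurrences.

### 2.2 General Subsampling Framework

Indices $I_1,\ldots,I_r$ are drawn with replacement using probabilities $\pi_i$, which may depend on the data and on a pilot sample. Put $a_i=(n\pi_i)^{-1}$ and

$$
\ell^*(\beta)=\frac1r\sum_{j=1}^r a_{I_j}\{y_{I_j}x_{I_j}^{\mathrm T}\beta-\psi(x_{I_j}^{\mathrm T}\beta)\}.
$$

Let $\ell$ be the corresponding unweighted full-data average. Let $\tilde\beta_k$ and $\hat\beta_k$ maximize $\ell^*$ and $\ell$ over $\Theta_k$. The criterion of YWA is $\mathrm{AIC}_{\rm sub}(\mathcal M_k)=-2r\ell^*(\tilde\beta_k)+2t_k$, where

$$
t_k=\operatorname{tr}(\hat A_k^{-1}\hat V_k)+rq_k/n,\qquad \hat A_k=-\{\nabla^2\ell(\hat\beta_k)\}_{[k]},
$$

$$
\hat V_k=\frac1n\sum_{i=1}^na_i\{y_i-\dot\psi(x_i^{\mathrm T}\hat\beta_k)\}^2(x_ix_i^{\mathrm T})_{[k]}.
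$$

The Moore–Penrose inverse is used if necessary. The two averages are $\tilde\beta=\sum_k\tilde\omega_k\tilde\beta_k$ and $\hat\beta=\sum_k\hat\omega_k\hat\beta_k$, with normalized weights

$$
\tilde\omega_k\propto\exp\{r\ell^*(\tilde\beta_k)-t_k\},\qquad \hat\omega_k\propto\exp\{n\ell(\hat\beta_k)-q_k\}. \tag{4}
$$

Except in Corollary 1, limits are taken as $r\to\infty$ and $r/n\to0$. Orders in probability refer to the joint law of the data and the sampling. Write

$$
\Lambda=q_{(L)}+\log m+\log r .
$$

**Assumption 1.** *We have $\|\beta^\circ\|\le C_0-c$. For every $k$, the eigenvalues of $A_{[k]}$ lie in $[c,C]$ and $\|\{E(\varepsilon^2xx^{\mathrm T})\}_{[k]}\|\le C$. Every coordinate $x^{(j)}$ of $x$ satisfies $E|\varepsilon x^{(j)}|\ge c$.*

**Assumption 2.** *For a constant $\rho\in(0,1]$, all $\pi_i\ge\rho/n$.*

For a radius $R_*$, define

$$
\gamma=\max_k\sup_{v\in E_k,\ \|v\|\le R_*}|\ddot\psi(\theta+x^{\mathrm T}v)-\ddot\psi(\theta)|,\qquad
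F^2=\{\varepsilon^2+\ddot\psi(\theta)+\gamma\}\max_k\|P_kx\|^2 .
$$

**Assumption 3.** *There are $\delta\to0$ and $R_*\to0$ such that $R_*\sqrt{r/\Lambda}\to\infty$, $K:=\delta\sqrt{r/\Lambda}\ge1$, and*

$$
E\{F^2\mathbb 1(F>K)\}=o(K^2/r),\qquad \max_k\|\{E(\gamma xx^{\mathrm T})\}_{[k]}\|\le\delta .
$$

**Assumption 4.** *Either $\mathcal U$ is empty, or $\mathrm{gap}:=\min_{k\in\mathcal U}(\mathrm{KL}_k-\mathrm{KL}_B)$ satisfies $\mathrm{gap}/(G\sqrt{\Lambda/r})\to\infty$, where*

$$
G^2=1+E\max_k\sup_{\beta\in\Theta_k}\{y-\dot\psi(x^{\mathrm T}\beta)\}^2\|P_kx\|^2<\infty .
$$

Assumption 1 is a population form of the interior-point and eigenvalue conditions of YWA. Assumption 2 holds for uniform sampling and for their shrunken MASS probabilities. Assumption 3 follows from their moment, tail and growth conditions, as verified in Section S.1. Those conditions bound the full norm $\|x_i\|$ and thereby restrict $q$ to a power of $\log n$. Assumption 3 also covers logistic regression with sub-Gaussian covariates whenever $\Lambda=o(\sqrt r)$.

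Assumption 4 makes explicit a separation that YWA use in their proofs. Their equation (S.53) takes the gap to be bounded away from zero, whereas here it may vanish.

The effective size of the candidate list is measured by

$$
H=\log\sum_{k\in\mathcal U^c}\exp\{-c_0(q_k-q_B)\}, \tag{5}
$$

where $c_0\in(0,1]$ is a sufficiently small constant determined by the constants in Assumptions 1 and 2. Always

$$
0\le H\le\log m_c\le q_{(L)}\log(eq/q_{(L)}),
$$

and $H=O(1)$ for nested candidates.

**Proposition 1.** *Under Assumptions 1–4,*

$$
\sum_{k=1}^m\tilde\omega_k\{q_k+r\|\tilde\beta_k-\beta^\circ\|^2\}=O_P(q_B+H).
$$

This is a subsample counterpart of penalized selection bounds such as those of Birgé and Massart (2007). It controls the individual fits and does not yet use cancellation among them.

## 3 The Variance Index of a Subsampling Strategy

Let $V_\pi=n^{-1}\sum_ia_i\varepsilon_i^2x_ix_i^{\mathrm T}$. When $A$ is positive definite, define

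$$
\tau=\max_{k,l\in\mathcal U^c}\ \sup_{0\ne u\in E_k+E_l}\frac{u^{\mathrm T}V_\pi u}{u^{\mathrm T}Au}. \tag{6}
$$

Only directions spanned by two candidates enter (6), so $\tau$ can stay bounded when $q>n$.

Given a pilot estimate $\tilde\beta_0$, the shrunken MASS probabilities of YWA are

$$
\pi_i=(1-\rho)\frac{\tilde\xi_i}{\sum_j\tilde\xi_j}+\frac\rho n,\qquad
\tilde\xi_i=|y_ix_i^{\mathrm T}\tilde\beta_0-\psi(x_i^{\mathrm T}\tilde\beta_0)|,\qquad 0<\rho<1. \tag{7}
$$

In a correct logistic model, $\xi=\psi(\theta)-y\theta$ is the log-loss, and $E\xi$ is the conditional entropy of $y$ given $x$. This entropy is bounded away from $\log2$ unless $\theta\to0$ in probability along a subsequence.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\lambda_{\min}(A)\ge c$, and $\mathcal M_B$ is correctly specified.*

*(i) With probability approaching one, $\tau\le(1+C\delta)/\rho$. In particular, uniform subsampling has $\tau\le1+C\delta$.*

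*(ii) Consider logistic regression with the probabilities (7). If $\max_i|x_i^{\mathrm T}(\tilde\beta_0-\beta^\circ)|=o_P(1)$ and $E\xi\le\xi_0$ for a constant $\xi_0\in(0,\log2)$, then*

$$
\tau\le\rho+(1-\rho)\frac{\xi_0}{\log2}+o_P(1).
$$

The constant in (ii) is strictly below one. MASS was designed to stabilize the value of the log-likelihood, and (ii) shows that it also reduces the score variance in every relevant direction. Variance comparisons for other logistic designs appear in Fithian and Hastie (2014) and Wang (2019).

## 4 Rates for Subsample Smoothed AIC Model Averaging

### 4.1 Theoretical Properties

Put $D=\min\{q_{(L)},q_B+H\}$. The following is the main result.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) With no further condition on the sampling probabilities,*

$$
\|\tilde\beta-\hat\beta\|^2=O_P\left(\frac{q_B+H}{r}+\frac{q_{(L)}}n\right).
$$

*(ii) If $\lambda_{\min}(A)\ge c$ and $\mathrm{pr}(\tau\le\tau_0)\to1$ for a constant $\tau_0<1$, then*

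$$
\|\tilde\beta-\hat\beta\|^2=O_P\left(\frac Dr+\frac{q_{(L)}+H}{n}\right).
$$

*(iii) If $\lambda_{\min}(A)\ge c$ and $\mathrm{pr}(\tau\le1+\eta_n)\to1$ for numbers $\eta_n\in[0,1]$, then*

$$
\|\tilde\beta-\hat\beta\|^2=O_P\left(\frac{D+(\eta_n+\delta+\sqrt{r/n})H}{r}+\frac{q_{(L)}}n\right).
$$

Part (i) implies (1). It also dispenses with the condition $m_cr/\{n\log(q)\log^\kappa(n)\}\to0$ of YWA, which limits the number of overfitted models to roughly $n/r$. For nested candidates it gives $q_B/r+q_{(L)}/n$, whose subsampling term is that of the best model alone.

Part (ii) applies to logistic MASS by Theorem 1. If $r\log(eq)=O(n)$, it gives

$$
\|\tilde\beta-\hat\beta\|=O_P\left(\sqrt{q_{(L)}/r}\right) \tag{8}
$$

for every list satisfying the assumptions, including the list of all subsets of size at most $q_{(L)}$. Part (iii) gives (8) for uniform subsampling in any correctly specified model, provided $(\delta+\sqrt{r/n})\log(eq)=O(1)$.

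**Remark 1.** Fix $T\ge1$ and replace $\tilde\omega_k$ by weights proportional to $\exp\{-\mathrm{AIC}_{\rm sub}(\mathcal M_k)/(2T)\}$. Theorem 2 then holds with $\tau/T$ in place of $\tau$, and with constants, including $c_0$, that depend on $T$. Under correct specification, any $T>1/\rho$ therefore gives the rate in (ii) for every design satisfying Assumption 2.

The boundary case also yields a bound for the ordinary S-AIC estimator.

**Corollary 1.** *Suppose that Assumptions 1, 3 and 4 hold with $r=n$, that $\lambda_{\min}(A)\ge c$, and that $\mathcal M_B$ is correctly specified. Then $n\|\hat\beta-\beta^\circ\|^2=O_P(D+\delta H)$. This is $O_P(q_{(L)})$ if $\delta\log(eq)=O(1)$.*

### 4.2 Sharpness of the Rates

Fix a law for $(x^{(1)},y)$ with $x^{(1)}$ bounded and $E(y\mid x^{(1)})=\dot\psi(\theta)$, where $\theta=\beta_1x^{(1)}$ and $|\beta_1|<C_0$. Assume $E\varepsilon^4<\infty$, $E(\varepsilon x^{(1)})^2>0$ and $E\{\ddot\psi(\theta)(x^{(1)})^2\}>0$. Let the other covariates be independent random signs, independent of $(x^{(1)},y)$.

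Every candidate contains the first $q_B$ covariates. The remaining covariates form $s$ blocks of size $p$, and the candidates are all the models that take at most one covariate from each block. Thus

$$
m=m_c=(p+1)^s,\qquad q_{(L)}=q_B+s .
$$

Suppose that Assumption 2 holds and that $n^{-1}\sum_i|n\pi_i-\alpha(x_i^{(1)},y_i)|=o_P(1)$ for a fixed function $\alpha\ge\rho$. Put $\tau_*=E(\varepsilon^2/\alpha)/E\ddot\psi(\theta)$. If $x^{(1)}\equiv1$, then $\tau\to\tau_*$ in probability for fixed dimensions.

**Theorem 3.** *In this setting there is $c_*>0$, not depending on $(q_B,s,p)$, with the following property. For all fixed $q_B,s,p\ge1$ such that $p=1$ or $\tau_*>1$,*

$$
\liminf\ \mathrm{pr}\{r\|\tilde\beta-\hat\beta\|^2\ge c_*(q_B+\log m_c)\}\ge c_* . \tag{9}
$$

*If $\tilde\beta$ is replaced by the single fit minimizing $\mathrm{AIC}_{\rm sub}$, then (9) holds for every $p$ and every $\tau_*>0$.*

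To obtain (3), consider lists with at most $m_c\ge2$ models, each of size at most $q_{(L)}>q_B$. The choice $p=1$ and $s=\min\{q_{(L)}-q_B,\lfloor\log_2m_c\rfloor\}$ attains the first line. The choice $s=1$ and $p=m_c-1$ attains the second. A diagonal argument extends these statements to diverging dimensions, with $r$ and $n/r$ large enough for the assumptions to hold and the remainders in Theorem 2 to be negligible.

The threshold one is exact. Uniform subsampling with $x^{(1)}\equiv1$, $\psi(\theta)=\theta^2/2$ and error variance $\tau_*$ realizes every value $\tau_*>0$.

MASS itself can exceed the threshold in a correct model. Take Gaussian regression with unit variance, $\beta_1\ne0$, a consistent pilot, and $x^{(1)}$ Bernoulli with mean $p_1\in(0,1-\rho)$. Then $\alpha=\rho$ when $x^{(1)}=0$, so $\tau_*\ge(1-p_1)/\rho>1$. Hence (8) cannot hold for MASS in all generalized linear models without a change such as that in Remark 1.

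### 4.3 Weak Signals

When $\tau<1$, the separation assumption can be dropped at a cost that depends only on the proportion of candidates containing $\mathcal M_B$.

**Theorem 4.** *Suppose that $E(\varepsilon x)=0$ and $A$ is positive definite. Suppose also that the enlarged list $\{\mathcal M_k\cup\mathcal M_B\}_{k=1}^m$ satisfies Assumptions 1–3 and has $\mathrm{pr}(\tau\le\tau_0)\to1$ for a constant $\tau_0<1$. Then the averages over the original list satisfy*

$$
\|\tilde\beta-\hat\beta\|^2=O_P\left(\frac{q_{(L)}+\log(m/m_c)}{r}+\frac\Lambda n\right).
$$

For all subsets of size at most $q_{(L)}\le q/2$, we have $\log(m/m_c)\le q_B\log(eq/q_{(L)})+\log q_{(L)}$. The first term is then of order at most $\{q_{(L)}+q_B\log(eq/q_{(L)})\}/r$. Only the $q_B$ variables of the best model incur a logarithmic factor, however small their coefficients are.

## 5 Conclusion

The worst-case effect of overfitted candidates on the subsample S-AIC estimator is decided by whether the score variance exceeds the information. When it does not, the errors of the individual fits cancel well enough to give the rate of a single largest candidate. When it does, an additive term $\log m_c$ can occur, and tempering the weights removes it.

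Some cases remain open. Our bounds do not cover data-dependent lists such as those produced by forward selection, or sub-Gaussian designs with $\Lambda$ between $\sqrt r$ and $r$. We also do not know whether Theorem 4 extends to $\tau=1$.

---

# Supplementary Material

## S.1 Verification of the assumptions

**The conditions of YWA.** They assume $Ey^6<\infty$, $\sup_{\|u\|=1}E|u^{\mathrm T}x|^9<\infty$, and integrable envelopes $g_1,g_2,g_3$ for $\dot\psi^6,\ddot\psi^6,\dddot\psi^2$. We read these bounds as uniform in $n$.

Their Assumption 6 gives $\max_i\|x_i\|^6=O_P(\log^\kappa n)$. Their lower eigenvalue bound at $\beta=0$ gives $cq\le\ddot\psi(0)\max_i\|x_i\|^2$. Hence $q=O(\log^{\kappa/3}n)$. For $q\ge2$, their growth condition implies $\log^{2\kappa}n=o(r)$. Thus $q$ and $\Lambda\le2q+\log r$ are both $o(r^{1/6})$.

Take $K=r^{0.3}\sqrt q$ and $R_*=r^{0.1}\sqrt{\Lambda/r}$, so that $\delta=o(r^{-1/30})$. Since $F\le C\|x\|(|y|+g_1^{1/6}+g_2^{1/12})$, Hölder's inequality gives $EF^{3.6}\le Cq^{1.8}$. Therefore

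$$
E\{F^2\mathbb 1(F>K)\}\le CK^2r^{-1.08}.
$$

Also $\gamma\le R_*\|x\|g_3^{1/2}$, so $E\{\gamma(u^{\mathrm T}x)^2\}\le CR_*\sqrt q=o(\delta)$ for unit $u$. This proves Assumption 3.

Moreover $G^2\le Cq$, so a fixed gap satisfies Assumption 4. The last condition in Assumption 1 follows from a lower bound on second moments, because $E|X|\ge(EX^2)^2/E|X|^3$.

**Sub-Gaussian logistic regression.** Put $\chi=\max_k\|P_kx\|$. A net and union bound give $\mathrm{pr}\{\chi^2>C(\Lambda+t)\}\le e^{-t}$. Here $F^2\le2\chi^2$ and $\gamma\le R_*\chi$. If $\Lambda=o(\sqrt r)$, choose $\delta\to0$ with $\delta\sqrt r/\Lambda\to\infty$, and put $R_*=\delta/(C\sqrt\Lambda)$. Then $K^2/\Lambda\to\infty$, and Assumption 3 follows.

## S.2 Proofs

All inequalities below are asserted for sufficiently large sample sizes. We use three standard bounds for independent, identically distributed summands.

**(F1)** (Bousquet, 2002.) Let $\zeta_i$ be centered vectors with $\|\zeta_i\|\le a$ and $\|E\zeta_1\zeta_1^{\mathrm T}\|\le s^2$. With probability at least $1-e^{-t}$,

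$$
\Big\|\sum_{i=1}^N\zeta_i\Big\|\le1.01(NE\|\zeta_1\|^2)^{1/2}+s\sqrt{2Nt}+Cat .
$$

**(F2)** (Tropp, 2012, Theorem 1.4.) Let $Q_i$ be positive semidefinite $d\times d$ matrices with $\|Q_i\|\le a$ and $\|EQ_1\|\le s$. With probability at least $1-2de^{-t}$,

$$
\Big\|N^{-1}\sum_iQ_i-EQ_1\Big\|\le C\{\sqrt{ast/N}+at/N\}.
$$

**(F3)** (van der Vaart and Wellner, 1996, Theorem 2.14.1.) Let a pointwise measurable class of functions have envelope $\Phi$. Suppose that, for every law $Q$ and $u\in(0,1]$, its $L_2(Q)$ covering number at radius $u\|\Phi\|_{Q,2}$ is at most $m(3/u)^d$. Then the expected supremum of the absolute difference between sample and population means is at most $C\{E\Phi^2\,(d+\log m)/N\}^{1/2}$.

### S.2.1 Some useful lemmas

The first three lemmas use a local framework that covers both the full sample and the subsample. In them, $k$ and $l$ range over $\mathcal U^c$. For a sample size $N$ and a large constant $R_0$, put

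$$
K_N=\delta\sqrt{N/\Lambda}\ge1,\qquad R=R_0\sqrt{\Lambda/N},\qquad \mathbb B_k=\{v\in E_k:\|v\|\le R\}.
$$

Let $f_1,\ldots,f_N$ be independent copies of a random, twice continuously differentiable, concave function $f$ with $f(0)=0$. Write

$$
g=\nabla f(0),\qquad \mu=Eg,\qquad V=Egg^{\mathrm T},\qquad \sigma_k=\operatorname{tr}(A_{[k]}^{-1}V_{[k]}).
$$

The eigenvalues of $A_{[k]}$ lie in $[c,C]$. The following conditions are understood to hold for every $k$.

**(L1)** $\|P_kg\|\le CK_N$, $\|V_{[k]}\|\le C$, and $N\|P_k\mu\|^2\le b(q_k+H)+\delta^2$, where $b\to0$.

**(L2)** There are random positive semidefinite matrices $J$ and $\Gamma$ such that $J-\Gamma\preceq-\nabla^2f(v)\preceq J+\Gamma$ on $\mathbb B_k$, and

$$
\|(J+\Gamma)_{[k]}\|\le CK_N^2,\qquad \|(EJ-A)_{[k]}\|+\|(E\Gamma)_{[k]}\|\le C\delta .
$$

**(L3)** The penalties $t_k$ are nonrandom and satisfy $\tfrac23\sigma_k+c_1q_k\le t_k\le Cq_k$ for a constant $c_1>0$.

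Put $S=\sum_if_i$. Let $v_k$ be its maximizer of least norm on $\mathbb B_k$, and define

$$
L_k=S(v_k)\ge0,\qquad w_k\propto e^{L_k-t_k},\qquad Y_k=N^{-1/2}\|A_{[k]}^{-1/2}P_k\nabla S(0)\|.
$$

Angle brackets denote averages over $k$ with weights $w_k$. For example, $\langle q\rangle=\sum_kw_kq_k$.

**Lemma S.1.** *Assume (L1) and (L2).*

*(a) There is a random variable $\Xi\ge0$ with $E\Xi\le C$ such that, for all $k$,*

$$
Y_k^2\le1.1\sigma_k+C_1(c_0+b)q_k+C_1H+\Xi .
$$

*The constant $C_1$ does not depend on $c_0$ or $R_0$.*

*(b) There is an event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c)\le Ce^{-2\Lambda}$ on which, for all $k$,*

$$
\|\{N^{-1}\nabla^2S(v)+A\}_{[k]}\|\le C\delta\qquad(v\in\mathbb B_k), \tag{S.1}
$$

$$
S(v)\le-cR_0^2\Lambda\qquad(v\in E_k,\ \|v\|\ge R/2), \tag{S.2}
$$

$$
(\tfrac12-C\delta)N\|v_k\|_A^2\le L_k\le(\tfrac12+C\delta)Y_k^2 . \tag{S.3}
$$

*The constant $c$ in (S.2) does not depend on $R_0$.*

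*Proof.* Apply (F1) to $A_{[k]}^{-1/2}P_k(g_i-\mu)$ and add back the mean. With probability at least $1-e^{-t}$,

$$
Y_k^2\le1.1\sigma_k+C\{1+t+\delta^2t^2/\Lambda+b(q_k+H)\}. \tag{S.4}
$$

The numbers $z_k=c_0(q_k-q_B)+H$ satisfy $z_k\le\Lambda$ and $\sum_ke^{-z_k}=1$. Take $t=z_k+u$ in (S.4), and note that $\delta^2t^2/\Lambda\le2z_k+2u^2$. By a union bound, the smallest $\Xi\ge0$ satisfying (a) obeys $\mathrm{pr}\{\Xi>C(1+u^2)\}\le e^{-u}$. This proves (a).

Apply (F2) with $t=6\Lambda$ to the blocks of $J$ and $\Gamma$, and apply (S.4) with $t=3\Lambda$. Outside an event of probability $Ce^{-2\Lambda}$, we obtain (S.1) and $\max_kY_k^2\le C\Lambda$. Hence

$$
S(v)\le C\sqrt{N\Lambda}\,\|v\|-cN\|v\|^2\qquad(v\in\mathbb B_k).
$$

For large $R_0$ this gives (S.2) on the sphere of radius $R/2$. Concavity and $S(0)=0$ extend it outward. Thus $v_k$ is an interior stationary point and is the unique maximizer on $E_k$. Taylor expansions at $v_k$ and at $0$ give the two sides of (S.3). □

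**Lemma S.2.** *Under (L1)–(L3), if $c_0\le c_1/(4+2C_1)$, then*

$$
NE\langle\|v\|_A^2\rangle+E\langle q\rangle\le C(q_B+H).
$$

*Proof.* On $\mathcal E$ we have $1.1L_k\le0.6Y_k^2$. Since $0.66<2/3$ and $b\to0$, Lemma S.1(a) and (L3) give

$$
1.1L_k-t_k+c_0q_k\le-c_0q_k+C_1H+\Xi .
$$

Also $w_k\le e^{L_k-t_k+t_B}$, because $L_B\ge0$. By Jensen's inequality and (5),

$$
\langle L/10+c_0q\rangle\le\log\sum_kw_ke^{L_k/10+c_0q_k}\le t_B+(C_1+1)H+\Xi .
$$

Use (S.3) on $\mathcal E$, use $N\|v_k\|_A^2+q_k\le C\Lambda$ on its complement, and take expectations. □

The next lemma replaces (2). Tilting exponential weights by one observation is a device also used by Watanabe (2010) and Høgsgaard et al. (2026). Here every model is refitted, and the first inequality in (S.3) supplies the term that cancels the dependence on $H$.

**Lemma S.3.** *Assume the conditions of Lemma S.2 and $\Lambda\ge\log N$. Suppose that $u^{\mathrm T}Vu\le\bar\tau\|u\|_A^2$ on every $E_k+E_l$, where $\bar\tau\in[1/2,2]$. Then, for $\eta\in(0,1]$,*

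$$
NE\|\langle v\rangle\|_A^2\le CD+C\{(\bar\tau-1+\eta+C\delta)_++b/\eta\}(q_B+H).
$$

*Proof.* Put $W=NE\langle\|v\|_A^2\rangle$ and $\bar W=NE\|\langle v\rangle\|_A^2\le W$.

*Step 1: one observation.* Write $f(v)=g^{\mathrm T}v-d(v)$. On $\mathbb B_k$, condition (L2) and $K_NR=R_0\delta$ give $0\le d(v)\le v^{\mathrm T}(J+\Gamma)v/2\le C\delta^2$. Consequently,

$$
|f(v)|\le C\delta,\qquad Ef(v)\le\mu^{\mathrm T}v-(\tfrac12-C\delta)\|v\|_A^2,\qquad Ed(v)^2\le C\delta^2\|v\|^2 . \tag{S.5}
$$

For $v\in\mathbb B_k$ and $v'\in\mathbb B_l$, Minkowski's inequality then yields

$$
E\{f(v)-f(v')\}^2\le\bar\tau\|v-v'\|_A^2+C\delta(\|v\|_A^2+\|v'\|_A^2). \tag{S.6}
$$

Further, $P_k\{g-\nabla f(v)\}=QP_kv$ for a matrix $0\preceq Q\preceq(J+\Gamma)_{[k]}$. Since $Q^2\preceq CK_N^2Q$,

$$
E\|P_k\nabla f(v)\|^2\le2\operatorname{tr}V_{[k]}+CK_N^2R^2\le Cq_k . \tag{S.7}
$$

*Step 2: refitting.* Let $f=f_{N+1}$ be a further independent copy. A superscript $+$ marks quantities computed from $S+f$, with the same balls and penalties. Put

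$$
X_k=f(v_k),\qquad h_k=f(v_k^+)-f(v_k),\qquad \Delta_k=L_k^+-L_k .
$$

Optimality of $v_k$ and $v_k^+$ gives $0\le S(v_k)-S(v_k^+)\le h_k$. Hence $0\le\Delta_k-X_k\le h_k\le C\delta$. On $\mathcal E$, (S.1) and the concavity of $f$ imply

$$
cN\|v_k^+-v_k\|^2\le h_k\le\|P_k\nabla f(v_k)\|\,\|v_k^+-v_k\|,
$$

so $Nh_k\le C\|P_k\nabla f(v_k)\|^2$. The event $\mathcal E$, the weights $w_k$ and the vectors $v_k$ are independent of $f$. Since $N\,\mathrm{pr}(\mathcal E^c)\le C$ and $q_k\ge1$, (S.7) gives

$$
NE\langle h\rangle\le CE\langle q\rangle . \tag{S.8}
$$

*Step 3: reweighting.* For $s\in[0,1]$, let $w_k^s\propto w_ke^{s\Delta_k}$. Then $w^1=w^+$ and $|w_k^s/w_k-1|\le C\delta$. Let $\operatorname{Var}_s$ and $\operatorname{Cov}_s$ refer to the index $k$ under $w^s$. Differentiation gives

$$
\frac d{ds}\sum_kw_k^sX_k=\operatorname{Var}_s(X)+\operatorname{Cov}_s(X,\Delta-X)\le(1+C\delta)\operatorname{Var}_0(X)+C\delta\langle h\rangle .
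$$

Integrating and adding $\langle h\rangle^+$, we obtain

$$
\langle f(v^+)\rangle^+\le\langle X\rangle+(1+C\delta)\operatorname{Var}_0(X)+C\langle h\rangle .
$$

Now $\operatorname{Var}_0(X)=\frac12\sum_{k,l}w_kw_l(X_k-X_l)^2$. Conditioning on the first $N$ functions and using (S.6),

$$
NE\operatorname{Var}_0(X)\le\bar\tau(W-\bar W)+C\delta W .
$$

Together with (S.5) and (S.8), this yields

$$
NE\langle f(v^+)\rangle^+\le NE\mu^{\mathrm T}\langle v\rangle-\tfrac12W+\bar\tau(W-\bar W)+C\delta W+CE\langle q\rangle . \tag{S.9}
$$

*Step 4: exchangeability.* The quantities $v_k^+$ and $w_k^+$ are symmetric in $f_1,\ldots,f_{N+1}$. Therefore

$$
(N+1)E\langle f(v^+)\rangle^+=E\langle L^+\rangle^+\ge(1-C\delta)E\langle L\rangle-C\delta\ge(\tfrac12-C\delta)W-C .
$$

The last inequality uses (S.3) and $\Lambda\,\mathrm{pr}(\mathcal E^c)\le C$. As $1/N\le\delta$, comparison with (S.9) gives

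$$
\bar\tau\bar W\le(\bar\tau-1+C\delta)W+NE\mu^{\mathrm T}\langle v\rangle+CE\langle q\rangle .
$$

By (L1) and Young's inequality,

$$
N|\mu^{\mathrm T}v_k|\le(\eta+\delta)N\|v_k\|_A^2+Cb(q_k+H)/\eta+C\delta .
$$

Finally, Lemma S.2 gives $W\le C(q_B+H)$ and, together with $q_k\le q_{(L)}$, also $E\langle q\rangle\le CD$. □

We now place the two samples in this framework. For $z=(x,y)$, put

$$
f_z(v)=yx^{\mathrm T}v-\psi(\theta+x^{\mathrm T}v)+\psi(\theta),\qquad J_z=\ddot\psi(\theta)xx^{\mathrm T},\qquad \Gamma_z=\gamma xx^{\mathrm T}.
$$

For $k\in\mathcal U^c$, the point $\beta^\circ$ is an interior minimizer of the divergence on $\Theta_k$, so $P_kE(\varepsilon x)=0$. For $N\ge r$ and fixed $R_0$, we eventually have $R\le R_*$.

**Lemma S.4.** *Suppose that Assumptions 1–3 hold.*

*(a) With $N=n$, the function $f=f_z\mathbb 1(F\le K_n)$ satisfies (L1) and (L2) with $b=0$. With probability approaching one, no observation is truncated. Moreover,*

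$$
\max_{k\in\mathcal U^c}\|\hat\beta_k-\beta^\circ\|^2=O_P\{(q_{(L)}+H)/n\}.
$$

*(b) Condition on the data and the pilot. Let $N=r$, $I\sim\pi$ and $f=a_If_{z_I}\mathbb 1(a_IF_I^2\le K^2/\rho)$. For each $\nu>0$, on an event of probability at least $1-\nu$, conditions (L1)–(L3) hold with the penalties in (4) and $b=C_\nu r/n$. The other constants do not depend on $\nu$. With probability approaching one, no draw is truncated.*

*Proof.* (a) Put $\upsilon=E\{F^2\mathbb 1(F>K)\}=o(K^2/r)$. Since $K_n^2=K^2n/r$, we have $n\,\mathrm{pr}(F>K_n)\le n\upsilon/K_n^2\to0$. Truncation changes each block of $EJ_z$ by at most $\upsilon$. It also gives $n\|P_k\mu\|^2\le n\upsilon^2/K_n^2=o(\delta^2)$. The other parts of (L1) and (L2) are immediate.

Lemma S.1 now gives the bound on $\hat\beta_k$. With $\mu_n=n^{-1}\sum_i\varepsilon_ix_i$, it also gives

$$
\max_{k\in\mathcal U^c}\frac{n\|P_k\mu_n\|^2}{q_k+H}=O_P(1). \tag{S.10}
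$$

(b) By (a) and (F2), with probability approaching one, the blocks of $n^{-1}\sum_iJ_{z_i}-A$ and $n^{-1}\sum_i\Gamma_{z_i}$ have norm at most $C\delta$. On the same event, those of $n^{-1}\sum_i\varepsilon_i^2x_ix_i^{\mathrm T}$ have norm at most $C$. By Markov's inequality,

$$
\hat\upsilon:=n^{-1}\sum_iF_i^2\mathbb 1(F_i>K)=o_P(K^2/r).
$$

A truncated index has $F_i>K$, because $a_i\le1/\rho$. Since $\pi_ia_i=1/n$, the conditional probability that some draw is truncated is at most $r\rho\hat\upsilon/K^2=o_P(1)$.

The conditional means of $g$, $J$ and $\Gamma$ are the full-data averages with the truncated terms deleted. Deletion changes their blocks by at most $\hat\upsilon/K$, $\hat\upsilon$ and $\hat\upsilon$, respectively. Also

$$
\|P_kg\|\le K/\rho,\qquad \|(J+\Gamma)_{[k]}\|\le K^2/\rho,\qquad V\preceq V_\pi\preceq(\rho n)^{-1}\sum_i\varepsilon_i^2x_ix_i^{\mathrm T}.
$$

These facts, (S.10) and $r(\hat\upsilon/K)^2=o_P(\delta^2)$ prove (L1) and (L2).

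For (L3), put $\sigma_k^\pi=\operatorname{tr}\{A_{[k]}^{-1}(V_\pi)_{[k]}\}\ge\sigma_k$. Since $n^{-1}\sum_ia_i^{-1}=1$, the Cauchy–Schwarz inequality gives

$$
(V_\pi)_{jj}\ge\Big(n^{-1}\sum_i|\varepsilon_ix_i^{(j)}|\Big)^2 .
$$

The summands are nonnegative, with mean at least $c$ and second moment at most $C$. Chernoff's bound, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, shows that their average falls below $c/2$ with probability at most $e^{-c'n}$. As $\log q\le\Lambda=o(n)$, we get $cq_k\le\sigma_k^\pi\le Cq_k$ for all $k$, with probability approaching one.

Let $\hat v_k=\hat\beta_k-\beta^\circ$. By (S.1) for the full sample, $\|\hat A_k-A_{[k]}\|\le C\delta$. In addition,

$$
\frac1n\sum_ia_i\|P_k\{\nabla f_{z_i}(\hat v_k)-\varepsilon_ix_i\}\|^2
\le\frac{K_n^2}{\rho n}\sum_i\hat v_k^{\mathrm T}(J_{z_i}+\Gamma_{z_i})\hat v_k\le C\delta^2 .
$$

Minkowski's inequality gives $|\{\operatorname{tr}(A_{[k]}^{-1}\hat V_k)\}^{1/2}-(\sigma_k^\pi)^{1/2}|\le C\delta$. Hence, uniformly in $k\in\mathcal U^c$,

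$$
t_k=\{1+O(\delta+r/n)\}\sigma_k^\pi, \tag{S.11}
$$

which proves (L3). □

**Lemma S.5.** *Under Assumptions 1–4, with probability approaching one, $\sum_{k\in\mathcal U}(\tilde\omega_k+\hat\omega_k)\le e^{-\Lambda}$.*

*Proof.* On each $\Theta_k$, the map $\beta\mapsto f_z(\beta-\beta^\circ)$ is Lipschitz, with a common Lipschitz constant whose second moment is at most $G^2$. All these sets contain $0$, so $2C_0$ times that constant is an envelope. Apply (F3) to the full sample, and then conditionally to the subsample, using $\pi_ia_i^2\le(\rho n)^{-1}$. Uniformly on $\bigcup_k\Theta_k$, both $\ell(\beta)-\ell(\beta^\circ)$ and $\ell^*(\beta)-\ell^*(\beta^\circ)$ differ from $Ef_z(\beta-\beta^\circ)$ by $O_P(G\sqrt{\Lambda/r})=o_P(\mathrm{gap})$.

All penalties are nonnegative, and those of $\mathcal M_B$ are at most $Cq_B$. Comparison with $\mathcal M_B$ therefore bounds each underfitted weight by $\exp(-r\,\mathrm{gap}/2+Cq_B)$. The claim follows because $r\,\mathrm{gap}/\Lambda\to\infty$. □

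### S.2.2 Proof of Proposition 1

Use the framework of Lemma S.4(b). On $\mathcal E$, when no draw is truncated, $v_k=\tilde\beta_k-\beta^\circ$ and $w_k=\tilde\omega_k/\sum_{l\in\mathcal U^c}\tilde\omega_l$. Lemma S.2 and the conditional Markov inequality bound the sum over $\mathcal U^c$ by $O_P(q_B+H)$. By Lemma S.5, the sum over $\mathcal U$ is at most $e^{-\Lambda}(q_{(L)}+4C_0^2r)\le C$ with probability approaching one. □

### S.2.3 Proof of Theorem 1

We first record a consequence of (F2). Let $\varphi(x,y)\ge0$ satisfy $\varphi\max_k\|P_kx\|^2\le CF^2$ and $E(\varphi\mid x)\le s\ddot\psi(\theta)$ for a constant $s$. Truncate at $F\le K_n$, and apply (F2) with $t=6\Lambda$ to the at most $m^2$ unions of two candidates. On each union the eigenvalues of $A$ lie in $[c,2C]$. Thus, with probability approaching one,

$$
n^{-1}\sum_i\varphi_i(u^{\mathrm T}x_i)^2\le(s+C\delta)\|u\|_A^2\qquad\text{for all }k,l\text{ and }u\in E_k+E_l . \tag{S.12}
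$$

Part (i) follows by taking $\varphi=\varepsilon^2$ and $s=1$.

For (ii), note that $|\varepsilon|=1-e^{-\xi}\le\xi$. Hence the logarithm of the log-loss is a 1-Lipschitz function of the linear predictor, and $\max_i|\tilde\xi_i/\xi_i-1|=o_P(1)$. Also $E\xi^2\le C$, so $n^{-1}\sum_i\xi_i\le\xi_0+o_P(1)$. Convexity of $t\mapsto1/t$ gives, uniformly in $i$,

$$
a_i\le\{1+o_P(1)\}\{\rho+(1-\rho)\xi_0/\xi_i\}.
$$

Take $\varphi=\varepsilon^2\{\rho+(1-\rho)\xi_0/\xi\}$. The envelope condition holds because $\varphi\le|\varepsilon|=\varepsilon^2+\ddot\psi(\theta)$. With $p=\dot\psi(\theta)$,

$$
\frac{E(\varepsilon^2/\xi\mid x)}{p(1-p)}
=\frac{1-p}{-\log p}+\frac{p}{-\log(1-p)}
=\int_0^1\{p^t+(1-p)^t\}\,dt\le\int_0^12^{1-t}\,dt=\frac1{\log2}.
$$

So (S.12) applies with $s=\rho+(1-\rho)\xi_0/\log2$. □

### S.2.4 Proofs of Theorem 2, Remark 1 and Corollary 1

Lemmas S.4 and S.5, with $e^{-\Lambda}\le1/r$, give

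$$
\|\hat\beta-\beta^\circ\|^2=O_P\{(q_{(L)}+H)/n+r^{-2}\}.
$$

In the framework of Lemma S.4(b), they also give $\|\tilde\beta-\beta^\circ\|\le\|\langle v\rangle\|+2C_0/r$ with probability approaching one. Part (i) follows from $\|\langle v\rangle\|^2\le C\langle\|v\|_A^2\rangle$ and Lemma S.2.

For the other parts, apply Lemma S.3 conditionally, using $V\preceq V_\pi$ and $b=C_\nu r/n$. For (ii), take $\bar\tau=\max(\tau_0,1/2)$ and $\eta=(1-\bar\tau)/2$. The positive part then vanishes, leaving the bound $CD+C_\nu(r/n)(q_B+H)$. For (iii), take $\bar\tau=1+\eta_n$ and $\eta=\sqrt{r/n}$. In each case, Markov's inequality, $q_B\le D$ and $\lambda_{\min}(A)\ge c$ finish the proof, since $\nu$ is arbitrary.

For Remark 1, replace $(f,A,t_k)$ by $(f/T,A/T,t_k/T)$. Then $V$ becomes $V/T^2$ and $\sigma_k$ becomes $\sigma_k/T$. Conditions (L1)–(L3) and Lemma S.5 persist, while the variance ratio becomes $\tau/T$.

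For Corollary 1, use Lemma S.4(a) and the full-data part of Lemma S.5, neither of which requires $r/n\to0$. Correct specification gives $V\preceq A$, so the penalties $q_k$ satisfy (L3) with $c_1=1/3$. Apply Lemma S.3 with $N=n$, $b=0$, $\bar\tau=1$ and $\eta=\delta$. □

### S.2.5 Proof of Theorem 3

The dimensions are fixed and $\mathcal U$ is empty. Assumptions 1–3 hold, for instance with $K=r^{1/3}$ and $R_*=r^{-0.4}$.

We have $|a_i-1/\alpha_i|\le\rho^{-2}\min(1,|n\pi_i-\alpha_i|)$. By the Cauchy–Schwarz inequality, $V_\pi\to V_*:=E(\varepsilon^2xx^{\mathrm T}/\alpha)$ in probability. Both $A$ and $V_*$ are diagonal. The conditional fourth moment of $a_I\varepsilon_Ix_I$ is $O_P(1)$, and $\sqrt r\mu_n=o_P(1)$. Lyapunov's theorem therefore gives $\sqrt r\,\nabla\ell^*(\beta^\circ)\Rightarrow N(0,V_*)$.

Put $a_\psi=E\ddot\psi(\theta)$. By (S.1) and (S.11), in the limit each included sign covariate has scaled coefficient $Z_j/\sqrt{a_\psi}$, adds $Z_j^2/2$ to $L_k$, and adds $\tau_*$ to $t_k$. The $Z_j$ are independent $N(0,\tau_*)$ variables. The limiting weights factor over the blocks. Since $\sqrt r(\hat\beta-\beta^\circ)=o_P(1)$,

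$$
r\|\tilde\beta-\hat\beta\|^2\Rightarrow Q_B+a_\psi^{-1}\sum_{j=1}^s\|\phi(Z^{(j)})\|^2,\qquad
\phi_l(z)=\frac{z_le^{z_l^2/2}}{e^{\tau_*}+\sum_{i=1}^pe^{z_i^2/2}}. \tag{S.13}
$$

The vectors $Z^{(j)}\sim N(0,\tau_*I_p)$ are independent of each other and of $Q_B$, and $Q_B\ge c\chi^2_{q_B}$.

We claim that, if $p=1$ or $\tau_*>1$,

$$
\mathrm{pr}\{\|\phi(Z)\|^2\ge c_2\log(p+1)\}\ge c_2 \tag{S.14}
$$

for some $c_2>0$ independent of $p$. For any bounded range of $p$ this is clear, because $\phi(Z)\ne0$ almost surely. For $\tau_*>1$ and large $p$, we show that one term carries a fixed share of the denominator. This is the mechanism studied by Darling (1952) and Derrida (1981).

Choose $t$ with $\mathrm{pr}(|Z_1|>t)=1/p$, so that $t^2\sim2\tau_*\log p$. By l'Hôpital's rule,

$$
\frac{E\{e^{Z_1^2/2}\mathbb 1(|Z_1|\le t)\}}{e^{t^2/2}\,\mathrm{pr}(|Z_1|>t)}\to\frac1{\tau_*-1}.
$$

With probability $(1-1/p)^{p-1}\ge e^{-1}$, exactly one coordinate exceeds $t$ in absolute value. Given this event, the sum of $e^{Z_i^2/2}$ over the other coordinates has mean at most $Ce^{t^2/2}$. By Markov's inequality, it is at most $2Ce^{t^2/2}$ with conditional probability at least $1/2$. In that case $\|\phi(Z)\|\ge t/(1+e^{\tau_*}+2C)$, which proves (S.14).

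The number of blocks in which the event in (S.14) occurs lies in $[0,s]$ and has mean at least $c_2s$. It is therefore at least $c_2s/2$ with probability at least $c_2/2$. Independently, $\chi^2_{q_B}\ge q_B/2$ with probability at least $1/12$, by the Paley–Zygmund inequality. Since $s\log(p+1)=\log m_c$, (S.13) and the portmanteau theorem give (9).

For AIC selection, ties have limiting probability zero. The term $\|\phi(Z)\|^2$ in (S.13) is then replaced by $\max_lZ_l^2\,\mathbb 1(\max_lZ_l^2>2\tau_*)$. This is positive with positive probability for each $p$. For large $p$ it exceeds $t^2$ with probability at least $1-e^{-1}$. Thus (S.14) holds for every $\tau_*>0$, and the rest of the argument is unchanged. □

### S.2.6 Proof of Theorem 4

We use an exponential-moment argument of the kind developed for tempered posteriors by Zhang (2006). Apply Lemmas S.1 and S.4 to the enlarged list. This changes $\Lambda$ by at most a factor of two. Condition on the data and the pilot, on the event where (L1)–(L3) and $\tau\le\tau_0$ hold.

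For each original model, put $u_k=\tilde\beta_k-\beta^\circ$. This vector lies in the affine space $\mathcal A_k=E_k-\beta^\circ\subset E_k+E_B$. Call $k$ *near* if $\|u_k\|<R/2$. Let $\mathcal E'$ be the event that $\mathcal E$ occurs and no draw is truncated. On $\mathcal E'$ we have $\tilde\omega_k\propto e^{S(u_k)-t_k}$, and the normalizing sum satisfies

$$
\sum_le^{S(u_l)-t_l}\ge m_ce^{-Cq_{(L)}}, \tag{S.15}
$$

because $S(u_l)\ge0$ and $t_l\le Cq_{(L)}$ for $l\in\mathcal U^c$.

By (S.2) and (S.15), for large $R_0$ the models that are not near have total weight at most $e^{-\Lambda}$. The same argument for the full sample shows that

$$
\|\hat\beta-\beta^\circ\|^2=O_P(\Lambda/n+r^{-2}).
$$

Fix $v\in\mathcal A_k$ with $\|v\|\le R$. By (S.5) and the calculation giving (S.6), with $v'=0$,

$$
Ee^{f(v)}\le1+Ef(v)+(\tfrac12+C\delta)Ef(v)^2\le1+\mu^{\mathrm T}v-\tfrac12(1-\tau_0-C\delta)\|v\|_A^2 .
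$$

Using (L1) and Young's inequality, we find a constant $\eta>0$ such that

$$
E\exp\{S(v)+2\eta r\|v\|^2\}\le\exp\{C(1+b\Lambda)-\eta r\|v\|^2\}. \tag{S.16}
$$

On $\mathcal E'$, a near $u_k$ is a stationary point of $S$ on $\mathcal A_k$. The ball in $\mathcal A_k$ with center $u_k$ and radius $\sqrt{q_k/r}$ lies in $\{\|v\|\le R\}$ and has volume at least $r^{-q_k/2}$. On this ball, (S.1) gives

$$
S(v)+2\eta r\|v\|^2\ge S(u_k)+\eta r\|u_k\|^2-Cq_k .
$$

Consequently,

$$
\mathbb 1(\mathcal E',\,k\text{ near})\,e^{S(u_k)+\eta r\|u_k\|^2}
\le e^{Cq_k}r^{q_k/2}\int_{\mathcal A_k\cap\{\|v\|\le R\}}e^{S(v)+2\eta r\|v\|^2}\,dv .
$$

By (S.16) and a Gaussian integral, the right side has expectation at most $\exp\{C(q_{(L)}+b\Lambda)\}$. Sum over $k$, and use (S.15), $t_k\ge0$, and the inequalities of Jensen and Markov. This gives

$$
\eta r\sum_{k\text{ near}}\tilde\omega_k\|u_k\|^2
\le\log\Big(1+\sum_{k\text{ near}}\tilde\omega_ke^{\eta r\|u_k\|^2}\Big)
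=O_P\{q_{(L)}+\log(m/m_c)+b\Lambda\}.
$$

Since $b=C_\nu r/n$ with $\nu$ arbitrary, convexity of the squared norm completes the proof. □
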